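# The Optimal Rate of Epidemic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Epidemic Learning (EL), each of $n$ nodes sends one vector per round to $s$ random peers. De Vos et al. proved that, on smooth non-convex losses with uniformly bounded heterogeneity, EL reaches linear speed-up after $\mathcal O(n^3/s^2)$ transient iterations. We determine the best rate possible under this communication budget. A gradient-tracking variant of EL, with the same peer sampling and message size, needs only $\mathcal O(n\log_{s+1}^2 n)$ transient iterations. Heterogeneity enters its rate only at the initial point, and only logarithmically. We prove a matching lower bound for every randomized algorithm in which a node contacts at most $s$ others per round, even if recipients are chosen adaptively and messages have unlimited size. This gives the minimax rate up to a universal constant in all parameters. It also shows that a logarithmic overhead, as in earlier near-optimal decentralized methods, is necessary on networks of bounded degree.

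## 1 Introduction

A decentralized learning algorithm has *linear speed-up* if its error after $T$ rounds is $\mathcal O(1/\sqrt{nT})$, as for centralized minibatch SGD. The rounds that pass before this bound applies are called *transient iterations*. Their number measures the cost of sparse communication.

De Vos et al. [1] introduced EL, in which a node takes an SGD step, sends its model to $s$ random peers, and averages what it receives. They analyze a coordinated sampling rule, EL-Oracle, and an uncoordinated one, EL-Local. For EL-Oracle, their main theorem bounds the mean squared gradient norm by

$$
\mathcal O\left(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\sqrt[3]{\frac{\alpha_sL^2\Delta^2(\sigma^2+\mathcal H^2)}{T^2}}+\frac{L\Delta}{T}\right),\qquad \alpha_s=\frac1{s+1}\Big(1-\frac s{n-1}\Big). \tag{1}
$$

Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, and $\mathcal H^2$ a heterogeneity bound valid at every point. For EL-Local, $\alpha_s$ is replaced by some $\beta_s\ge\alpha_s$, and $\mathcal H$ also enters the first term.

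Bound (1) gives $\mathcal O(n^3/s^2)$ transient iterations. Other methods reach $n$ up to logarithmic factors by using spanning trees or doubly stochastic gossip [2–6]. This leaves two questions. Can uncoordinated random messages do as well as a designed topology? And which of the logarithmic factors are necessary?

**Our contributions.** Throughout, we write

$$
\tau:=\frac{\sigma^2T}{L\Delta},\qquad h:=\frac{\mathcal H^2}{L\Delta}.
$$

- We analyze **EL-Track**, a variant of EL that works with either sampling rule. Its rate replaces the cube root in (1) by a logarithm and needs no uniform heterogeneity bound (Theorem 1).
- We prove a **matching lower bound** for all algorithms that send at most $s$ messages per node and round (Theorem 2). The optimal number of transient iterations is therefore $\Theta(n\log^2_{s+1}n)$.
- We show that reaching error $\varepsilon$ with linear speed-up takes $\Omega(\frac{L\Delta}{\varepsilon}\log_{s+1}n)$ **communication rounds** (Theorem 3). EL-Track attains this bound too.
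- We show that EL with a constant step size needs $\Omega(n^3/s^2)$ transient iterations (Proposition 1). A sharper analysis of the original algorithm could not give our rate.

**Table 1.** Each rate is written as $\sqrt{L\Delta\sigma^2/(nT)}+\Gamma\cdot L\Delta/T$, up to constants. The last column treats $L,\Delta,\sigma,\mathcal H$ as constants.

| Method | Communication | Overhead $\Gamma$ | Transient iterations |
|---|---|---|---|
| EL-Oracle [1] | $s$ random peers | $1+((\tau+hT)/s)^{1/3}$ | $\mathcal O(n^3/s^2)$ |
| DeTAG [2] | fixed expander | logarithmic in $n$, $\mathcal H$ and $1/\varepsilon$ | $\tilde{\mathcal O}(n)$ |
| Exact averaging at each step [2, 6] | spanning tree | $\log_{s+1}n$ | $\mathcal O(n\log_{s+1}^2n)$ |
| **EL-Track** | $s$ random peers | $1+\log_{s+1}(\min\{n,1+\tau\}+h)$ | $\mathcal O(n\log_{s+1}^2n)$ |
| **Lower bound** | any $s$ peers | $1+\log_{s+1}\min\{n,1+\tau+h\}$ | $\Omega(n\log_{s+1}^2n)$ |

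## 2 Epidemic Learning with Tracking

### 2.1 Problem statement

Let $n\ge2$ and $1\le s\le n-1$. Node $i\in[n]$ draws independent samples from a distribution $\mathcal D^{(i)}$. Its local loss is $f^{(i)}(x)=\mathbb E_{\xi\sim\mathcal D^{(i)}}f(x,\xi)$ for $x\in\mathbb R^d$. All nodes start at $x_0$ and seek a stationary point of $F=\frac1n\sum_if^{(i)}$.

An **algorithm with fan-out $s$** runs in rounds $t=0,\dots,T-1$. In round $t$, node $i$ holds a model $x_t^{(i)}$ and does the following:

1. It chooses a query point $q_t^{(i)}$ and observes $\nabla f(q_t^{(i)},\xi_t^{(i)})$ for a fresh sample $\xi_t^{(i)}$.
2. It sends arbitrary messages to at most $s$ nodes.
3. It receives the messages addressed to it. We denote the set of their senders by $\mathcal S_t^{(i)}$.

Models, queries, messages and recipients may be any measurable functions of the node's observations so far and of a random seed shared by all nodes. We use the error measure of [1],

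$$
\mathcal E_T:=\frac1{nT}\sum_{i\in[n]}\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t^{(i)})\|^2 .
$$

### 2.2 Description of EL-Track

In each communication round, peers are drawn afresh by one of the two rules of [1].

**EL-Oracle.** The links form a random undirected $s$-regular graph whose law is invariant under relabeling of the nodes.

**EL-Local.** Each node independently picks a uniformly random set of $s$ other nodes as recipients.

> **Algorithm 1: EL-Track at node $i$**
>
> **Require:** step size $\gamma$ and integers $B,R\ge1$, $R_0\ge0$.
>
> Set $w_0^{(i)}=x_0$ and $y_{-1}^{(i)}=g_{-1}^{(i)}=0$. For epochs $k=0,1,\dots$, until $T$ rounds have elapsed:
>
> 1. *Local phase ($B$ rounds).* Let $g_k^{(i)}$ be the mean of $B$ stochastic gradients at $w_k^{(i)}$. Set $y^{(i)}\leftarrow y_{k-1}^{(i)}+g_k^{(i)}-g_{k-1}^{(i)}$.
> 2. *Push phase ($R$ rounds, or $R_0+R$ rounds if $k=0$).* In each round, send $y^{(i)}$ to $s$ sampled peers and set
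> $$y^{(i)}\leftarrow\frac1{s+1}\Big(y^{(i)}+\sum_{j\in\mathcal S^{(i)}}y^{(j)}\Big).$$
> Call the final value $y_k^{(i)}$.
> 3. *Averaging phase (one round).* Send $z_k^{(i)}=w_k^{(i)}-\gamma y_k^{(i)}$ to $s$ sampled peers and set
> $$w_{k+1}^{(i)}=\frac1{|\mathcal S^{(i)}|+1}\Big(z_k^{(i)}+\sum_{j\in\mathcal S^{(i)}}z_k^{(j)}\Big).$$

In every round $t$ of epoch $k$, the model is $x_t^{(i)}=w_k^{(i)}$. Each message is a single vector in $\mathbb R^d$.

The averaging phase is the aggregation rule of EL. The push phase divides by $s+1$ instead, which preserves the sum of the trackers even under EL-Local. The trackers need not agree with each other, since the analysis only uses their mean and their mean squared norm. In particular, no push-sum weights are needed.

The ingredients are known. Combining these two kinds of mixing is the Push-Pull/AB scheme [9, 10], and the push rule goes back to [11]. Combining minibatches with repeated gossip follows [2–4].

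## 3 Theoretical Analysis

### 3.1 Convergence of EL-Track

Fix $L,\Delta>0$ and $\sigma,\mathcal H\ge0$.

**Assumption 1 (Smoothness).** Each $\nabla f^{(i)}$ is $L$-Lipschitz.

**Assumption 2 (Bounded noise).** For all $i$ and $x$, the vector $\nabla f(x,\xi)$ with $\xi\sim\mathcal D^{(i)}$ has mean $\nabla f^{(i)}(x)$, and $\mathbb E\|\nabla f(x,\xi)-\nabla f^{(i)}(x)\|^2\le\sigma^2$.

**Assumption 3 (Initial point).** $F(x_0)-\inf F\le\Delta$ and $\frac1n\sum_i\|\nabla f^{(i)}(x_0)-\nabla F(x_0)\|^2\le\mathcal H^2$.

In [1], the last inequality is required at every point. At the single point $x_0$, it always holds for some finite $\mathcal H$. The constants hidden in the statements below are universal.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T\ge1$. Run Algorithm 1, with either sampling rule, using*

$$
\gamma=\frac1{110L},\quad B=\max\big\{1,\lceil\sqrt{\tau/n}\,\rceil\big\},\quad R=\big\lceil\log_{s+1}(16\min\{n,1+\tau\})\big\rceil,\quad R_0=\lceil\log_{s+1}(1+h)\rceil .
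$$

*Then*

$$
\mathcal E_T\in\mathcal O\left(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{L\Delta}{T}\Big(1+\log_{s+1}\min\{n,1+\tau\}+\log_{s+1}(1+h)\Big)\right).
$$

### 3.2 Lower bounds

Define

$$
\mathcal R:=\min\left\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{L\Delta}{T}\left(1+\log_{s+1}\min\Big\{n,\ 1+\frac{\sigma^2T+\mathcal H^2}{L\Delta}\Big\}\right)\right\}.
$$

**Theorem 2.** *For all $n,s,T,L,\Delta,\sigma,\mathcal H$ there is a dimension $d$ with the following property. For every algorithm with fan-out $s$, some problem on $\mathbb R^d$ satisfies Assumptions 1–3 and has $\mathcal E_T\in\Omega(\mathcal R)$. This problem obeys the heterogeneity bound at every point, so it also satisfies the assumptions of [1].*

**Corollary 1.** *Over problems of arbitrary dimension, the minimax value of $\mathcal E_T$ for algorithms with fan-out $s$ is $\Theta(\mathcal R)$.*

Apart from the trivial cap $L\Delta$, EL-Track attains this rate whenever $h$ is bounded by a fixed power of $n$. For larger $h$, it is enough to replace the $R_0$ initial pushes by one exact average.

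The next theorem counts only the rounds in which messages are sent. For small $\varepsilon$, a single node needs of order $L\Delta\sigma^2/\varepsilon^2$ rounds to reach error $\varepsilon$ [8]. The quantity $S$ below is thus the speed-up over one node.

**Theorem 3.** *There is a universal $c>0$ such that the following holds for $\sigma>0$ and $0<\varepsilon\le cL\Delta$. Suppose an algorithm with fan-out $s$ always sends messages in at most $C$ of its $T$ rounds. Suppose also that it guarantees $\mathcal E_T\le\varepsilon$ on every problem, in any dimension, that satisfies Assumptions 1–3 and has identical data distributions. Then*

$$
C\ge c\,\frac{L\Delta}{\varepsilon}\log_{s+1}(cS),\qquad S:=\frac{L\Delta\sigma^2}{\varepsilon^2T}.
$$

Finally, the original algorithm cannot attain the rate $\mathcal R$.

**Proposition 1.** *For $T\ge2$, either sampling rule, and any constant step size, there is a quadratic problem on $\mathbb R^2$ with identical data distributions that satisfies Assumptions 1–3 and on which EL has*

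$$
\mathcal E_T\in\Omega\left(\min\Big\{L\Delta,\ \sqrt[3]{\frac{L^2\Delta^2\sigma^2}{sT^2}}\Big\}\right).
$$

### 3.3 Discussion and comparison to prior results

**Linear speed-up.** The first term in Theorem 1 is free of $\mathcal H$ for both sampling rules. For $s\le n-2$, the whole bound is at most a constant times (1). Indeed, $\alpha_s\ge(s+1)^{-2}$ in this range, so

$$
\log_{s+1}(1+\tau+h)\le2+\log_2\big(1+\alpha_s(\tau+h)\big)\in\mathcal O\big(1+(\alpha_s(\tau+hT))^{1/3}\big).
$$

For $s=n-1$, EL is already centralized minibatch SGD.

**Transient iterations.** Treat $L,\Delta,\mathcal H$ and $\sigma>0$ as constants. Theorem 1 gives linear speed-up once $T\ge n\log_{s+1}^2n$. Conversely, by Theorem 2, linear speed-up requires

$$
\sqrt{T/n}\in\Omega\big(1+\log_{s+1}\min\{n,T\}\big).
$$

This forces $T\in\Omega(n)$, and then $T\in\Omega(n\log_{s+1}^2n)$.

With one peer per round, the count falls from $n^3$ for EL to $n\log^2n$. With $s=n^a$ peers, for any fixed $a\in(0,1)$, it is $\Theta(n)$, as with a central server. By Proposition 1, EL needs $s\in\Omega(n)$ to achieve this.

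**Communication.** Let $h\le n$ and $\varepsilon\le\min\{cL\Delta,\ \sigma^2/(n\log_{s+1}n)\}$. EL-Track then reaches error $\varepsilon$ with $T\in\Theta(L\Delta\sigma^2/(n\varepsilon^2))$. It runs at most $\lceil T/B\rceil\in\mathcal O(L\Delta/\varepsilon)$ epochs, so it communicates in $\mathcal O(\frac{L\Delta}\varepsilon\log_{s+1}n)$ rounds. For $n$ above a universal constant, Theorem 3 shows that this is optimal among algorithms with linear speed-up. EL communicates in all $T$ rounds.

**Near-optimal methods.** Our gain over EL is polynomial. Our gain over the best earlier methods is logarithmic, and Theorem 2 shows that no further gain is possible.

Exact averaging on a tree already gives $\mathcal O(n\log_{s+1}^2n)$ transient iterations. However, it needs coordination and pays $\log_{s+1}n$ rounds per step in every regime. EL-Track needs no coordinated topology, and for constant $s$ its bound is smaller by an unbounded factor when $1+\tau+h=n^{o(1)}$.

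On a bounded-degree expander, the spectral-gap expressions in [2, 3] suggest that $\mathcal O(n)$ transient iterations might be achievable. Theorem 2 shows that $\Omega(n\log^2n)$ are needed.

## 4 Related Work

**Topologies for decentralized SGD.** EquiTopo [12] and EL [1] obtain consensus rates independent of $n$. Takezawa et al. [13] refine the dependence of decentralized SGD on the topology.

**Tracking and repeated gossip.** DeTAG [2] and the methods of [3, 4, 14] match lower bounds for worst-case networks up to logarithms. You and Pu [5] obtain $\tilde{\mathcal O}(n)$ transient iterations with Push-Pull on trees. On general time-varying digraphs, Push-Pull can lose linear speed-up [15]. Our analysis avoids this through the symmetry of epidemic sampling.

**Lower bounds.** The bounds of [2–4] are proved on specially constructed networks, so they do not constrain an algorithm that chooses its own links.

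The closest work is by Tyurin and Richtárik [6], who study zero-respecting algorithms on fixed networks with arbitrary delays. For identical data, their tree-based Fragile SGD has the same dependence on the noise as Theorem 1. Their lower bound in that case loses a factor $\log n$, which is the size of the effect we identify. Their lower bound for heterogeneous data assumes smoothness of $F$ only. Tyurin [19] treats bandwidth constraints, again up to logarithms.

Logarithmic lower bounds on expanders appear in [17, 18] for deterministic strongly convex problems whose local losses are much less smooth than their average. In Theorem 3, and in the noise terms of Theorem 2, all local losses are equal.

**Techniques.** Our hard function is that of Carmon et al. [7]. The Bernoulli oracle, smooth cut-offs and soft projection are adapted from Arjevani et al. [8]. Random rotations were used for parallel algorithms in [16]. Our level process is related to the first-passage recursion of [6], and we bound it by the first-moment method familiar from branching random walks. Two steps are specific to our proof. We average an exponential potential over the nodes, which avoids any loss in $n$. We also take a union bound over communication patterns, which permits adaptive recipients.

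## 5 Conclusions

Under a budget of $s$ messages per node and round, the minimax rate for smooth non-convex learning is $\Theta(\mathcal R)$. Unless the initial heterogeneity is superpolynomial in $n$, independent random peers attain it, and topology design can improve only the constant. The results are theoretical. We have not optimized the constants or evaluated EL-Track experimentally.

# Appendix

## Organization

- Appendix A derives Theorem 1 from four lemmas.
- Appendix B derives the results of Section 3.2, using three further lemmas.
- Appendix C proves the lemmas.

## A Convergence Proof

**Notation.** For an array $\mathbf z=(z^{(1)},\dots,z^{(n)})$, let $\bar z=\frac1n\sum_iz^{(i)}$ and $\|\mathbf z\|^2=\frac1n\sum_i\|z^{(i)}\|^2$. We identify a vector with the corresponding constant array, so that $\|\mathbf z\|^2=\|\bar z\|^2+\|\mathbf z-\bar z\|^2$.

Use the parameters of Theorem 1, and put

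$$
\mu_k^{(i)}=\nabla f^{(i)}(w_k^{(i)}),\qquad v=\sigma^2/B,\qquad\theta=(s+1)^{-R}\le\tfrac1{16}.
$$

Let the algorithm run indefinitely and fix $K\ge1$. All sums over $k$ range over $0\le k<K$. Define

$$
Y^2=\sum_k\mathbb E\|\mathbf y_k\|^2,\qquad D^2=\sum_k\mathbb E\|\mathbf w_k-\bar w_k\|^2,\qquad b=\sum_k\mathbb E\|\bar\mu_k\|^2 .
$$

These are finite by Assumptions 1 and 2. Smoothness also gives $\|\nabla F(x_0)\|^2\le2L\Delta$.

### A.1 Proof steps

**Mixing.** Let $A$ and $P$ be the random linear maps applied in an averaging round and in a push round. Part (a) below is a weak form of an estimate from [1]. We include its proof for completeness.

**Lemma 1.** *For both sampling rules and every fixed array $\mathbf z$:*

*(a) $\mathbb E\,\overline{A\mathbf z}=\bar z$ and $\mathbb E\|A\mathbf z-\bar z\|^2\le\frac{25}{36}\|\mathbf z-\bar z\|^2$.*

*(b) $\overline{P\mathbf z}=\bar z$, and for independent copies $P_1,\dots,P_r$ of $P$,*

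$$
\mathbb E\|P_r\cdots P_1\mathbf z\|^2\le(s+1)^{-r}\|\mathbf z\|^2+2\|\bar z\|^2 .
$$

**Model drift.** The size of the trackers controls all movements of the models.

**Lemma 2.** *We have $D\le5\gamma Y$, and*

$$
\sum_k\mathbb E\|\mathbf w_{k+1}-\mathbf w_k\|^2\le121\gamma^2Y^2,\qquad\sum_k\mathbb E\|\bar w_{k+1}-\bar w_k\|^2\le26\gamma^2Y^2 .
$$

**Size of the trackers.** The push phase reduces the local noise by a factor $\theta$.

**Lemma 3.** $\frac14Y^2\le b+Kv(\frac1n+4\theta)+L\Delta$.

**Bound on the gradient norm.** Let $e_k=\frac1n\sum_i\mathbb E\|\nabla F(w_k^{(i)})\|^2$.

**Lemma 4.** $\sum_ke_k\le442L\Delta+2Kv(\frac1n+4\theta)$.

### A.2 Proof of Theorem 1

Every epoch lasts $Q=B+R+1$ rounds, except the first, which lasts $Q+R_0$. If $T\le Q$, then $\mathcal E_T=e_0\le2L\Delta Q/T$.

Otherwise take $K=\lceil T/Q\rceil$, so that $KQ\le2T$. By Lemma 4,

$$
\mathcal E_T\le\frac{R_0e_0+Q\sum_ke_k}{T}\le\frac{L\Delta}{T}(2R_0+442Q)+\frac{4\sigma^2}B\Big(\frac1n+4\theta\Big).
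$$

The choice of $R$ gives $16\theta\le\frac1n+\frac1{1+\tau}$. The last term is therefore at most

$$
\frac{5\sigma^2}{nB}+\frac{\sigma^2}{1+\tau}\le\frac{L\Delta}{T}\big(5\sqrt{\tau/n}+1\big).
$$

In both cases, $\mathcal E_T\in\mathcal O\big(\frac{L\Delta}T(\sqrt{\tau/n}+1+R+R_0)\big)$. Since $\frac{L\Delta}T\sqrt{\tau/n}=\sqrt{L\Delta\sigma^2/(nT)}$, the theorem follows. ∎

## B Lower Bound Proofs

### B.1 Proof steps

By translation, take $x_0=0$. We use families of losses $f_U(x,\xi)$ with $\xi\in\{0,1\}$, indexed by orthonormal systems $U=(u_1,\dots,u_m)$ in $\mathbb R^d$. The laws of the samples do not depend on $U$.

Fix $\delta>0$ independent of $d$. Call $x$ **$\ell$-blind** if $|\langle u_j,x\rangle|\le\delta\|x\|$ for all $\ell<j\le m$. Call the family **hiding** if there are measurable maps $G_{\ell,\xi}$ such that

$$
\nabla f_U(x,\xi)=G_{\ell,\xi}\big(x,u_1,\dots,u_{\min\{\ell+\xi,m\}}\big)\quad\text{whenever $x$ is $\ell$-blind}.
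$$

Thus a blind query reveals at most one new direction, and only when $\xi=1$. Define the **level** of a node by

$$
\ell_0^{(i)}=0,\qquad\ell_{t+1}^{(i)}=\max_{j\in\mathcal S_t^{(i)}\cup\{i\}}\big(\ell_t^{(j)}+\xi_t^{(j)}\big). \tag{2}
$$

**Levels bound knowledge.** In high dimension, a node cannot guess directions above its level.

**Lemma 5.** *Consider a hiding family and a uniformly random $U$. Let $d$ be large enough in terms of $n,T,m,\delta$. For every algorithm with fan-out $s$, with probability at least $3/4$, every model $x_t^{(i)}$ with $t<T$ is $\ell_t^{(i)}$-blind.*

**Levels grow slowly.** Let $\pi=\max_{t<T}\frac1n\sum_i\Pr(\ell_t^{(i)}\ge m)$.

**Lemma 6.** *Suppose the samples are independent Bernoulli$(p)$ variables, the fan-out is $s$, and messages are sent in at most $C$ rounds. Then $\pi=0$ if $m\ge T$. Moreover, for every $\lambda\ge1$,*

$$
\pi\le\frac{npT}m\qquad\text{and}\qquad\pi\le\lambda^{-m}e^{p\lambda T}(s+1)^C .
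$$

**A hard problem.** Reaching a small gradient requires all $m$ directions.

**Lemma 7.** *There is a universal $\kappa\ge1$ with the following property. For $m\ge1$, let $p=\min\{1,\kappa L\Delta/(m\sigma^2)\}$, with $p=1$ if $\sigma=0$. There is a hiding family with all $\mathcal D^{(i)}=\mathrm{Bernoulli}(p)$ that satisfies Assumptions 1–3, and for which $\|\nabla F(x)\|^2\ge L\Delta/(\kappa m)$ at every $(m-1)$-blind point $x$.*

Suppose $\pi\le1/2$ for this family. By Lemma 5, in each round the model of a uniformly random node is $(m-1)$-blind with probability at least $1/4$. Averaging over rounds and over $U$ gives

$$
\pi\le\tfrac12\quad\Longrightarrow\quad\mathcal E_T\ge\frac{L\Delta}{4\kappa m}\ \text{ for some }U. \tag{3}
$$

### B.2 Proof of Theorem 2

We prove four bounds. The first three use (3) and Lemma 6 with $C=T$. When $\sigma>0$, note that $p\le\kappa T/(m\tau)$.

**(i) The term $L\Delta/T$.** Take $m=T$. Then $\pi=0$, so $\mathcal E_T\in\Omega(L\Delta/T)$.

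**(ii) The statistical term.** For $\sigma>0$, take $m=\lceil T\sqrt{2\kappa n/\tau}\,\rceil$. Then $\pi\le\kappa nT^2/(m^2\tau)\le1/2$, so

$$
\mathcal E_T\in\Omega\Big(\min\Big\{L\Delta,\frac{L\Delta}T\sqrt{\tau/n}\Big\}\Big).
$$

**(iii) The logarithm of the noise.** Choose a universal $\tau_0\ge2$ such that $\kappa\log_2\tau\le6\sqrt\tau\ln2$ for all $\tau\ge\tau_0$. For such $\tau$, take

$$
m=\lceil6T/\log_{s+1}\tau\rceil,\qquad\lambda=\sqrt\tau.
$$

Then $\lambda^{-m}\le(s+1)^{-3T}$ and $p\lambda\le\kappa\log_2\tau/(6\sqrt\tau)\le\ln2$. Hence $\pi\le2^T(s+1)^{-2T}\le1/2$, and

$$
\mathcal E_T\in\Omega\Big(\min\Big\{L\Delta,\frac{L\Delta}T\log_{s+1}(1+\tau)\Big\}\Big).
$$

For $\tau<\tau_0$, this bound follows from (i).

**(iv) The logarithm of the heterogeneity.** Let $N=\min\{n,1+h\}$ and $k=\lceil n/N\rceil\le2n/N$. Take $m=1$, $\delta=1/2$, and

$$
f_U(x,\xi)=\frac L2\|x\|^2-\xi\,\frac nk\sqrt{L\Delta}\,\langle u_1,x\rangle .
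$$

Let $\xi$ always equal $1$ on $k$ fixed nodes, and $0$ on the others. This family is hiding, $L$-smooth and noiseless. Its initial gap is $\Delta/2$. Its heterogeneity at every point is $L\Delta(n/k-1)\le\mathcal H^2$. At a $0$-blind point,

$$
\|\nabla F(x)\|^2=\|Lx-\sqrt{L\Delta}\,u_1\|^2\ge L^2\|x\|^2-L\|x\|\sqrt{L\Delta}+L\Delta\ge\tfrac34L\Delta .
$$

By (2), at most $k(s+1)^t$ nodes have positive level in round $t$. If $N\ge16$ and $t\le\frac12\log_{s+1}N$, this number is at most $2n/\sqrt N\le n/2$. By Lemma 5, each such round has mean error at least $\frac34\cdot\frac12\cdot\frac34L\Delta$. So, for some $U$,

$$
\mathcal E_T\in\Omega\Big(\min\Big\{L\Delta,\frac{L\Delta}T\log_{s+1}N\Big\}\Big).
$$

For $N<16$, this bound follows from (i).

Finally, $\min\{n,1+\tau+h\}\le(1+\tau)N$. The largest of the four bounds is therefore $\Omega(\mathcal R)$. ∎

**Remark.** Bounds (i)–(iii) hold for each round separately, including the last. Only (iv), which reflects a start-up cost, uses the average over time in $\mathcal E_T$.

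### B.3 Proof of Corollary 1

Theorem 2 gives the lower bound. Staying at $x_0$ gives $\mathcal E_T\le2L\Delta$. For $h\le n$, Theorem 1 gives the other expression in $\mathcal R$.

For $h>n$, replace the first $R_0$ pushes as follows. All nodes send $g_0^{(i)}$ to node 1. The mean $\bar g_0$ is then broadcast, with each informed node informing up to $s$ new nodes per round. This takes $R_0'=1+\lceil\log_{s+1}n\rceil$ rounds.

Lemmas 2–4 use the value of $R_0$ only through inequality (4) below. That inequality still holds, because the remaining $R$ pushes start from the constant array $\bar g_0$, and $\mathbb E\|\bar g_0\|^2\le2L\Delta+v$. The argument of Appendix A.2 now applies with $R_0'$ in place of $R_0$. ∎

### B.4 Proof of Theorem 3

Set

$$
c=\frac1{512e\kappa^3},\qquad m=\Big\lfloor\frac{L\Delta}{8\kappa\varepsilon}\Big\rfloor\ge\frac{L\Delta}{16\kappa\varepsilon},\qquad\lambda=\frac S{256\kappa^3}=2ecS .
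$$

The claim is trivial if $cS\le1$, so assume $cS>1$. For the family of Lemma 7,

$$
p\lambda T\le\frac1m\Big(\frac{L\Delta}{16\kappa\varepsilon}\Big)^2\le m .
$$

Since $L\Delta/(4\kappa m)>\varepsilon$, implication (3) forces $\pi>1/2$. Lemma 6 then gives

$$
(s+1)^C>\tfrac12(\lambda/e)^m\ge(cS)^m.
$$

Taking logarithms proves the theorem. ∎

### B.5 Proof of Proposition 1

Given the step size $\gamma>0$, let $\nu=\min\{L,1/(2\gamma T)\}$. For $x=(x_1,x_2)$ and a uniform sign $\xi$, take

$$
f(x,\xi)=\frac L2x_1^2+\sigma\xi x_1+\frac\nu2x_2^2,
$$

with initial point $(0,\sqrt{2\Delta/\nu})$.

All nodes share the same second coordinate. In round $t<T$, it contributes $2\nu\Delta(1-\gamma\nu)^{2t}\ge\nu\Delta/2$ to the squared gradient norm.

Conditionally on the past and on the graph of round $t$, the first coordinate of $x_{t+1}^{(i)}$ has variance $\gamma^2\sigma^2/(|\mathcal S_t^{(i)}|+1)$. Since $\mathbb E|\mathcal S_t^{(i)}|=s$, Jensen's inequality and $T\ge2$ give

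$$
\mathcal E_T\ge\frac{L^2\gamma^2\sigma^2}{2(s+1)}+\min\Big\{\frac{L\Delta}2,\frac\Delta{4\gamma T}\Big\}.
$$

If the minimum equals $L\Delta/2$, we are done. Otherwise, the inequality $a_1+a_2\ge a_1^{1/3}a_2^{2/3}$ eliminates $\gamma$ and gives the claim. ∎

## C Proof of the Main Lemmas

### C.1 Proof of Lemma 1

**(a)** Let $I$ be a uniformly random node, independent of the graph. The law of $\mathcal N=\mathcal S^{(I)}\cup\{I\}$ is invariant under permutations of $[n]$. Given its size, $\mathcal N$ is therefore a uniformly random subset, and $(A\mathbf z)^{(I)}$ is the mean of a sample drawn without replacement. This mean has expectation $\bar z$ and variance at most $\|\mathbf z-\bar z\|^2/|\mathcal N|$.

The probability that $|\mathcal N|=1$ is $0$ for EL-Oracle. For EL-Local it is $(1-\frac s{n-1})^{n-1}\le e^{-1}$. Thus $\mathbb E[1/|\mathcal N|]\le\frac12(1+e^{-1})<\frac{25}{36}$.

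**(b)** Each column of $P$ has exactly $s+1$ nonzero entries, all equal to $\frac1{s+1}$. So $P$ preserves the mean, and the diagonal entries of $P^\top P$ equal $\frac1{s+1}$. By symmetry, the off-diagonal entries of $\mathbb E[P^\top P]$ have a common value $\eta\ge0$. Hence

$$
\mathbb E\|P\mathbf z\|^2=\Big(\frac1{s+1}-\eta\Big)\|\mathbf z\|^2+n\eta\|\bar z\|^2 .
$$

We check that $n\eta\le1$. For EL-Oracle, $P$ is doubly stochastic, so $n\eta=\frac{ns}{(n-1)(s+1)}\le1$.

For EL-Local, put $q=\frac s{n-1}$. The supports of two distinct columns overlap in $2q+(n-2)q^2$ positions on average. Therefore

$$
(s+1)^2n\eta=2nq+n(n-2)q^2=(s+1)^2-(1-q)^2\le(s+1)^2 .
$$

In both cases, $\mathbb E\|P\mathbf z\|^2\le\frac1{s+1}\|\mathbf z\|^2+\|\bar z\|^2$. Iterating and using $\sum_{j\ge0}(s+1)^{-j}\le2$ proves the claim. ∎

### C.2 Proof of Lemma 2

Let $M^2=\sum_k\mathbb E\|\mathbf w_{k+1}-\bar z_k\|^2$. The array $\mathbf w_0$ is constant, and the constant array closest to $\mathbf w_{k+1}$ is $\bar w_{k+1}$. Hence $D\le M$.

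Lemma 1(a) and Minkowski's inequality give $M\le\frac56(D+\gamma Y)$. It follows that $D\le M\le5\gamma Y$.

Next, $\bar z_k=\bar w_k-\gamma\bar y_k$, so

$$
\mathbf w_{k+1}-\mathbf w_k=(\mathbf w_{k+1}-\bar z_k)-\gamma\bar y_k-(\mathbf w_k-\bar w_k).
$$

The first sum in the lemma is thus at most $(M+\gamma Y+D)^2\le121\gamma^2Y^2$.

Finally, $\bar w_{k+1}-\bar w_k=(\bar w_{k+1}-\bar z_k)-\gamma\bar y_k$. By Lemma 1(a), the first term has mean zero given everything before the averaging round. The second sum is thus at most $M^2+\gamma^2Y^2\le26\gamma^2Y^2$. ∎

### C.3 Proof of Lemma 3

Pushes preserve the mean, so $\bar y_k=\bar g_k$ by induction. Independence of the samples gives

$$
\mathbb E\|\mathbf g_k-\boldsymbol\mu_k\|^2\le v,\qquad\mathbb E\|\bar g_k\|^2\le\mathbb E\|\bar\mu_k\|^2+v/n .
$$

For $k=0$, we have $\mathbb E\|\mathbf g_0\|^2\le(h+2)L\Delta+v$ and $(s+1)^{-R_0}\le\frac1{1+h}$. Lemma 1(b) yields

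$$
\mathbb E\|\mathbf y_0\|^2\le\theta(2L\Delta+v)+2\mathbb E\|\bar g_0\|^2 . \tag{4}
$$

For $k\ge1$, the push phase starts from

$$
\mathbf y_{k-1}+(\boldsymbol\mu_k-\boldsymbol\mu_{k-1})+(\mathbf g_k-\boldsymbol\mu_k)-(\mathbf g_{k-1}-\boldsymbol\mu_{k-1}),
$$

whose mean is $\bar g_k$. Lemma 1(b) and smoothness give

$$
\mathbb E\|\mathbf y_k\|^2\le4\theta\big(\mathbb E\|\mathbf y_{k-1}\|^2+L^2\mathbb E\|\mathbf w_k-\mathbf w_{k-1}\|^2+2v\big)+2\mathbb E\|\bar g_k\|^2 .
$$

Summing over $k$ and applying Lemma 2, we obtain

$$
Y^2\le4\theta(1+121\gamma^2L^2)Y^2+8\theta Kv+2\theta L\Delta+2b+2Kv/n .
$$

The coefficient of $Y^2$ on the right is at most $1/2$. Rearranging proves the lemma. ∎

### C.4 Proof of Lemma 4

Given the history before epoch $k$, the increment $\bar w_{k+1}-\bar w_k$ has mean $-\gamma\bar\mu_k$. This follows from Lemma 1(a) and $\bar y_k=\bar g_k$. By smoothness,

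$$
\mathbb EF(\bar w_{k+1})\le\mathbb EF(\bar w_k)-\gamma\,\mathbb E\langle\nabla F(\bar w_k),\bar\mu_k\rangle+\frac L2\mathbb E\|\bar w_{k+1}-\bar w_k\|^2 .
$$

Since $\|\nabla F(\bar w_k)-\bar\mu_k\|\le L\|\mathbf w_k-\bar w_k\|$, we also have

$$
2\langle\nabla F(\bar w_k),\bar\mu_k\rangle\ge\|\nabla F(\bar w_k)\|^2+\|\bar\mu_k\|^2-L^2\|\mathbf w_k-\bar w_k\|^2 .
$$

Let $a=\sum_k\mathbb E\|\nabla F(\bar w_k)\|^2$. Telescoping and Lemma 2 give

$$
a+b\le2\Delta/\gamma+L^2D^2+26\gamma LY^2.
$$

Add $L^2D^2$ to both sides, and use $D\le5\gamma Y$ and $\gamma L=1/110$:

$$
a+L^2D^2+b\le220L\Delta+(50\gamma^2L^2+26\gamma L)Y^2\le220L\Delta+\tfrac14Y^2 .
$$

By Lemma 3, $a+L^2D^2\le221L\Delta+Kv(\frac1n+4\theta)$. Smoothness gives $\sum_ke_k\le2(a+L^2D^2)$, which completes the proof. ∎

### C.5 Proof of Lemma 5

Fix the seed of the algorithm. A *scenario* specifies all bits $\xi_t^{(i)}$ and all sets $\mathcal S_t^{(i)}$. There are at most $2^{n^2T}$ scenarios, and each one determines the levels through (2).

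For a fixed scenario, define a *surrogate run* of the algorithm by two changes:

- The query of node $i$ in round $t$ is answered by $G_{\ell_t^{(i)},\xi_t^{(i)}}$, whether or not it is blind.
- A message from $j$ to $i$ in round $t$ is delivered only if $j$ belongs to the prescribed set $\mathcal S_t^{(i)}$.

By induction on $t$ and (2), everything node $i$ observes before round $t$ of this run depends only on the $u_j$ with $j\le\ell_t^{(i)}$. This includes the absence of messages. The same then holds for its model and its query in round $t$.

Conditionally on those directions, each later $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. The standard bound on spherical caps gives, for $x$ equal to the model or the query,

$$
\Pr\big(|\langle u_j,x\rangle|>\delta\|x\|\big)\le2e^{-\delta^2(d-m)/2}.
$$

Choose $d$ so that $2^{n^2T}\cdot4nTm\,e^{-\delta^2(d-m)/2}\le1/4$. By a union bound, with probability at least $3/4$, all models and queries in the surrogate runs of *all* scenarios are blind at their levels.

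Fix such a $U$ and any values of the samples, and consider the scenario realized by the true run. We claim that the true run equals the surrogate run of this scenario. Suppose they agree before round $t$. Their queries then agree and are blind, so the answers agree. The nodes therefore send the same messages, and the surrogate run drops none of them. The claim follows by induction, and it implies the lemma. ∎

### C.6 Proof of Lemma 6

By (2), $\ell_t^{(i)}\le t$, which gives the first claim. Every level is also at most the total number of samples equal to $1$. Markov's inequality gives $\pi\le npT/m$.

For the last bound, let $C_t$ be the number of rounds before $t$ in which a message is sent, and set

$$
V_t=(s+1)^{-C_t}\,\frac1n\sum_i\lambda^{\ell_t^{(i)}} .
$$

Each node $j$ appears in at most $s+1$ of the maxima in (2). In a round without messages, it appears in exactly one. Bounding each maximum of exponentials by their sum gives, for any choice of recipients,

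$$
V_{t+1}\le(s+1)^{-C_t}\,\frac1n\sum_j\lambda^{\ell_t^{(j)}+\xi_t^{(j)}} .
$$

The samples of round $t$ are independent of $C_t$ and of the levels $\ell_t^{(j)}$. Hence

$$
\mathbb EV_{t+1}\le(1-p+p\lambda)\,\mathbb EV_t\le e^{p\lambda}\,\mathbb EV_t.
$$

Since $V_0=1$ and $C_t\le C$, we get $\frac1n\sum_i\mathbb E\lambda^{\ell_t^{(i)}}\le e^{p\lambda T}(s+1)^C$. Markov's inequality completes the proof. ∎

### C.7 Proof of Lemma 7

**The chain.** Let $\Psi(u)=\exp(1-(2u-1)^{-2})$ for $u>\frac12$, and $\Psi(u)=0$ otherwise. Let $\Phi(u)=\sqrt e\int_{-\infty}^ue^{-w^2/2}\,dw$. For $z\in\mathbb R^m$, with the convention $z_0=1$, set

$$
\varphi=\sum_{j=1}^m\varphi_j,\qquad\varphi_j(z)=\Psi(-z_{j-1})\Phi(-z_j)-\Psi(z_{j-1})\Phi(z_j).
$$

We use the following facts from [7] (see also [8, Lemma 2]):

- $\varphi(0)-\inf\varphi\le12m$.
- $\nabla\varphi$ is $152$-Lipschitz, and $\|\nabla\varphi\|\le23\sqrt m$.
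- If $|z_m|<1$, then some $j$ satisfies $|z_j|\le1$ and $|\partial_j\varphi(z)|\ge1$.

**The noise.** Define

$$
\Theta_j(z)=\Big(1-16\sum_{k\ge j}\big(|z_k|-\tfrac14\big)_+^2\Big)_+^2,\qquad\chi=\sum_{j=1}^m\Theta_j\varphi_j,\qquad\varphi(z,\xi)=\varphi(z)+\Big(\frac\xi p-1\Big)\chi(z).
$$

Each $\Theta_j$ is continuously differentiable, takes values in $[0,1]$, and has gradient norm at most $16$. It vanishes together with its gradient if $|z_k|\ge\frac12$ for some $k\ge j$. Likewise, $\varphi_j$ vanishes together with its gradient if $|z_{j-1}|\le\frac12$.

At any point, at most one summand of $\chi$ therefore has a nonzero gradient. Since $\Psi,\Phi,\Psi',\Phi'$ are bounded, $\|\nabla\chi\|\le c_0$ for a universal constant $c_0$. Thus $\nabla\varphi(z,\xi)$ has mean $\nabla\varphi(z)$ and variance at most $c_0^2(1-p)/p$.

For $\ell<m$, consider the open set where $|z_k|<\frac14$ for all $k>\ell$. On this set:

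- $\varphi_j=0$ for $j\ge\ell+2$;
- $\Theta_{\ell+1}=1$;
- every $\Theta_j$ depends only on $z_1,\dots,z_\ell$.

In particular, $\varphi(z,0)=\sum_{j\le\ell}(1-\Theta_j)\varphi_j$ there. Hence

$$
\varphi(z,\xi)\ \text{ depends only on }z_1,\dots,z_{\ell+\xi}\text{ on this set.} \tag{5}
$$

**Rotation and soft projection.** Let $r=230\sqrt m$, $a(x)=\sqrt{1+\|x\|^2/r^2}$ and $\rho(x)=x/a(x)$. Set

$$
\hat f_U(x,\xi)=\varphi(U^\top\rho(x),\xi)+\tfrac1{10}\|x\|^2,\qquad\hat F=\mathbb E_\xi\hat f_U(\cdot,\xi).
$$

We have $\|\rho(x)\|<r$. The Jacobian of $\rho$ is $J=a^{-1}(I-\rho\rho^\top/r^2)$, so $\|J\|\le1/a\le1$. Differentiating once more bounds the second derivative of $\rho$ by $6\|x\|/(r^2a^3)\le3/r$. With $z=U^\top\rho(x)$,

$$
\nabla\hat f_U(x,\xi)=JU\nabla\varphi(z,\xi)+x/5 . \tag{6}
$$

It follows that $\nabla\hat F$ is Lipschitz with constant $152+69\sqrt m/r+\frac15\le153$. Also, $\hat F(0)-\inf\hat F\le12m$, and the gradient variance is at most $c_0^2(1-p)/p$.

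Take $\delta=1/(4r)$. If $x$ is $\ell$-blind, then $|z_k|\le\delta\|\rho(x)\|<\frac14$ for all $k>\ell$. By (5) and (6), the family is hiding.

**Large gradients.** Let $x$ be $(m-1)$-blind. If $\|x\|\ge r/2$, then $a\ge\sqrt5/2$, and

$$
\|\nabla\hat F(x)\|\ge\frac r{10}-\frac2{\sqrt5}\cdot23\sqrt m>\frac12 .
$$

If $\|x\|<r/2$, then $a\le\sqrt5/2$ and $|\langle z,\nabla\varphi(z)\rangle|\le r^2/20$. Since $|z_m|<1$, some $j$ satisfies $|z_j|\le1$ and $|\partial_j\varphi(z)|\ge1$. For this $j$,

$$
|\langle u_j,\nabla\hat F(x)\rangle|=\left|\frac1a\Big(\partial_j\varphi(z)-\frac{z_j\langle z,\nabla\varphi(z)\rangle}{r^2}\Big)+\frac{az_j}5\right|\ge\frac2{\sqrt5}\cdot\frac{19}{20}-\frac{\sqrt5}{10}>\frac12 .
$$

**Scaling.** Set

$$
f_U(x,\xi)=\frac{L\omega^2}{153}\,\hat f_U(x/\omega,\xi),\qquad\omega^2=\frac{153\Delta}{12mL}.
$$

Blindness is invariant under scaling, so this family is still hiding. The common local loss is $L$-smooth and has initial gap at most $\Delta$. Squared gradients and variances are multiplied by $L\Delta/(1836m)$.

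Take $\kappa=\max\{7344,c_0^2\}$. Then $\|\nabla F(x)\|^2\ge L\Delta/(\kappa m)$ at every $(m-1)$-blind point. The variance is at most $\kappa\frac{L\Delta}m\cdot\frac{1-p}p$, which is at most $\sigma^2$ by the choice of $p$. ∎
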